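# Counting Nodes for Approximate k-Maximum Inner-Product Search: The LRUS-CoverTree at a Fixed Minimum Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma, Li and Zhang state that their LRUS-CoverTree answers an $\epsilon$-approximate k-Maximum Inner-Product Search query with nonnegative inner-products in $O(B^d+|CloseDesc|)$ time, where $B=4/((1-\epsilon)\epsilon)$. We prove this bound when $d$, $k$ and the finite minimum scale $\delta$ are constants. The proof is a volume comparison and uses no estimate of an inner-product. We also show that the hidden constant must depend on $\delta$. For $d\ge 3$ there are inputs without close descendants on which the search reaches every node, so the bound is false if it is read uniformly in $\delta$. Finally, the same volume comparison in a data-dependent norm gives a different index, more expensive to build, which answers every such query with at most $kB^d$ inner-products.**

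***Index Terms*—k-Maximum Inner-Product Search, Cover Tree, packing, coreset.**

## I. Introduction

Given a set $P\subset\mathbb R^d$ of $n$ points and a query $q$, k-Maximum Inner-Product Search (k-MIPS) asks for the $k$ points whose inner-products with $q$ are largest. Ma, Li and Zhang [1] designed the LRUS-CoverTree for this problem. The tree is cut off at a minimum scale $\delta$, and points within that resolution of a node are stored in a list of *close descendants*. Their main result [1, Theorem 5] says that, when all inner-products with $q$ are nonnegative, an $\epsilon$-approximate query takes time

$$O\big(B^d+|CloseDesc|\big),\qquad B=\frac{4}{(1-\epsilon)\epsilon},\tag{1}$$

where $|CloseDesc|$ is the total length of these lists.

The statement does not specify what the hidden constant may depend on. Elsewhere [1, Theorem 2] the authors absorb $d$ and $\delta$ into constants, and (1) omits $k$. We therefore read $d$, $k$ and $\delta$ as fixed, and we also settle the stronger reading in which the constant is independent of $\delta$.

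The argument in [1] combines an angular inequality, two upper bounds on inner-products, an estimate of the search depth and a bound on the number of children. None of the inner-product analysis is needed for (1). Our contributions are as follows.

1. We prove (1) for fixed $d$, $k$ and finite $\delta$ by counting nodes (Theorem 2). The algorithm is unchanged, and the proof applies whatever pruning scores it uses.

2. We show that for $d\ge3$ no constant independent of $\delta$ works, and that (1) fails at $\delta=-\infty$ (Theorem 3). The stronger reading is thus false for the algorithm of [1].

3. We obtain a bound of $kB^d$ inner-products, with no hidden constant and no $\delta$, from a different index (Theorem 4). This combines two known ideas and requires more preprocessing.

Section II reviews earlier work, and Section III fixes the setting. Section IV analyzes the search. Section V treats the dependence on $\delta$, and Section VI concludes.

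## II. Related Works

Tree based methods for inner-product search include the cone trees of Ram and Gray [2] and the max-kernel search of Curtin, Ram and Gray [3], which uses cover trees [4]. The logarithmic query bound in [3] depends on parameters of the data. Elkin and Kurlin [5] found gaps in earlier complexity proofs for cover trees, concerning nearest neighbor search. We know of no analysis of (1) other than the one in [1]. That paper already bounds the size of its tree [1, Lemma 4], but uses the bound for space. Our observation is that such a bound is all that (1) requires.

Volume arguments for separated sets are classical. Applied in the norm of a symmetric convex body, they approximate every linear functional using roughly $(3/\eta)^d$ points, where $\eta$ is the relative error. See Pisier [6, Lemma 4.10] and the discussion by Barvinok [7]. Lemmas 1 and 4 below are this argument.

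Coreset methods approximate extreme values in all directions by a small subset, called a kernel [8]. Agarwal, Har-Peled and Yu [9] peel off kernels repeatedly to handle the $k$-th extreme value. Kernels have been applied to top-$k$ queries [10] and regret minimization [11]. They achieve the better exponent $(d-1)/2$, with constants depending on $d$. Theorem 4 uses the peeling idea of [9], and we claim for it only a short derivation of the explicit expression in (1).

## III. Preliminaries

**Values and directions.** Throughout, $P$ consists of $n\ge k$ nonzero points, $q$ is a unit vector, and $0<\epsilon<1$. Note that $B\ge16$. The *value* of $p$ is $\langle q,p\rangle$, and its *direction* is $p/\|p\|$. As in [1], all values are assumed nonnegative.

**Definition 1** (approximate k-MIPS). *Let $\tau_1\ge\tau_2\ge\cdots$ be the values in $P$. A set of $k$ points with values $\sigma_1\ge\cdots\ge\sigma_k$ is an $\epsilon$-approximate answer if $\sigma_i\ge\epsilon\tau_i$ for all $i\le k$.*

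The definition in [1] requires this only for $i=k$. The stronger form costs nothing extra here.

**Lemma 1** (Packing bound). *In a normed space of dimension at most $d$, a ball of radius $r$ contains at most $(1+2r/s)^d$ points with pairwise distances greater than $s$.*

*Proof.* The balls of radius $s/2$ around the points are disjoint and lie in a ball of radius $r+s/2$. Compare volumes. □

**Lemma 2** (Threshold test). *Let $S\subseteq P$ have at least $k$ points, and let $\theta$ be its $k$-th largest value. If $\epsilon\langle q,x\rangle\le\theta$ for all $x\in P\setminus S$, then the $k$ best points of $S$ form an $\epsilon$-approximate answer.*

*Proof.* Fix $i\le k$. If $S$ contains the $i$ best points of $P$, then $\sigma_i=\tau_i\ge\epsilon\tau_i$. Otherwise one of them, $x$, is outside $S$, and $\sigma_i\ge\theta\ge\epsilon\langle q,x\rangle\ge\epsilon\tau_i$. □

**The tree.** The minimum scale $\delta$ is a nonpositive integer or $-\infty$. Each point is stored once, either as a node or as a close descendant of a node. In the second case the two directions are within distance $2^\delta$. Let $N$ be the number of nodes. The tree is described in two ways in [1], and we cover both.

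(a) *By its invariants* [1, Definition 3]. The Close Descendants invariant forbids a point within $2^\delta$ of a node's direction from being another node. Hence node directions are pairwise more than $2^\delta$ apart.

(b) *By its construction* [1, Algorithm 1]. Each node receives a set of points to be placed below it, all with directions farther than $2^\delta$ from its own. If this set is nonempty, the node's *scale* $s$ is the least integer such that these directions are all within $2^s$ of its own. The longest remaining point becomes a child and takes all remaining points whose directions are within $2^{s-1}$ of the child's. This repeats until no point remains. Each child sets aside its close descendants and is treated recursively.

The construction does not test closeness across different subtrees, so we do not assume that (b) implies (a).

**The search** [1, Algorithm 3]. The search keeps the $k$ best points evaluated so far. Their smallest value is $\theta$, with $\theta=-\infty$ until there are $k$ of them. To *visit* a node is to evaluate its point and scan its close descendants.

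The root is visited and put in a priority queue. The queued node with the highest score is then repeatedly removed and *expanded*: each of its children is considered, and may be visited and queued.

Points are skipped only in groups $X$, each with a number $score(X)$.

- The subtree of a child is skipped when $\epsilon\cdot score(X)<\theta$.
- The set of points below a visited node is skipped under the same condition. This score is also the node's key in the queue, and early termination applies the rule to all queued nodes at once.
- The rest of a list of close descendants is skipped when $score(X)<\theta$.

A *step* is the handling of one node or one close descendant. Steps are what [1] counts in deriving (1). With binary heaps, a step takes $O(d+\log k+\log N)$ time.

**The scores.** Scores are *valid* if $score(X)\ge\langle q,x\rangle$ for all $x\in X$. Suppose the points of $X$ have norm at most $L$ and make an angle at most $\alpha$ with a unit vector $u$. Then

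$$L\cos\big(\max\{0,\ angle(q,u)-\alpha\}\big)\tag{2}$$

is a valid score. Indeed, the argument of the cosine is at most $angle(q,x)$ by the triangle inequality, and $\cos(angle(q,x))\ge0$.

The scores in [1] have the form (2), with one exception: a *sibling score*, used only when the direction of a sibling is within distance $2^{s-1}\le1$ of $q$. For the points below a node, $u$ is the node's direction and $\alpha$ is the largest angle from $u$ to those points. For the subtree of a child, $u$ is the parent's direction and $\alpha$ is the angle from $u$ to the descendant furthest from the child. In both cases $L$ is the largest norm in the group.

## IV. Approximate k-MIPS on the LRUS-CoverTree

### A. The idea behind the proof

The term $|CloseDesc|$ in (1) already pays for every point that is not a node. It remains to count the nodes. Their directions lie on the unit sphere and are resolved only down to $2^\delta$, so their number is bounded independently of $n$. Pruning matters for correctness, but plays no part in the time bound.

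### B. Correctness

**Theorem 1.** *If all values are nonnegative and the scores are valid, the search returns an $\epsilon$-approximate answer.*

*Proof.* Nothing is skipped before $k$ points have been evaluated. A skipped point $x$ satisfies $\epsilon\langle q,x\rangle<\theta$ when it is skipped, and $\theta$ never decreases. Apply Lemma 2 to the evaluated points. □

Validity is a real hypothesis, because the subtree score printed in [1, Lemma 8] needs a correction. Suppose the direction of a child's only descendant lies strictly between those of the child and its parent, and $q$ is the child's direction. Then that score is less than the child's value. Taking $\alpha$ to be the largest angle from the *parent* to any point stored in the subtree repairs it. Using (2) in this way for every group gives valid scores. The time bound below holds with or without the correction.

### C. Time complexity

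**Lemma 3** (Tree size bound). *Let $\delta$ be finite. Then $N\le(1+2^{1-\delta})^d$ in case (a), and $N\le2\cdot5^{d(1-\delta)}$ in case (b).*

*Proof.* In case (a), apply Lemma 1 to the node directions with $r=1$ and separation $2^\delta$.

In case (b), the children of a node of scale $s$ have directions in a ball of radius $2^s$, pairwise more than $2^{s-1}$ apart. By Lemma 1 there are at most $5^d$ of them. A node at depth $h$ that has children satisfies $\delta<s\le1-h$, since scales start at no more than $1$ and drop at each level. So the tree has depth at most $1-\delta$, and $N\le\sum_{h=0}^{1-\delta}5^{dh}\le2\cdot5^{d(1-\delta)}$. □

**Theorem 2** (Theorem 5 of [1]). *For fixed $d$, $k$ and finite $\delta$, the search runs in $O(B^d+|CloseDesc|)$ time, in both cases (a) and (b). The constant is independent of $P$, $q$ and $\epsilon$.*

*Proof.* Each node and each close descendant is handled at most once, so there are at most $N+|CloseDesc|$ steps. By Lemma 3, both $N$ and the cost of a step are bounded in terms of $d$, $k$ and $\delta$. The time is therefore $O(1+|CloseDesc|)$, and $B^d\ge1$. □

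The bound on the number of steps does not involve $k$. In case (a) with $\delta\ge-2$, which includes the setting recommended in [1], we have $N\le9^d\le B^d$. The search then takes at most $B^d+|CloseDesc|$ steps for all $d$, $k$ and $\epsilon$.

The proof also shows that, at a fixed minimum scale, (1) is not evidence of effective pruning. A full scan satisfies it too.

## V. Dependence on the Minimum Scale

### A. A lower bound for the search

One might hope that the pruning rules remove the dependence on $\delta$. They do not when the query is nearly orthogonal to the data.

**Theorem 3.** *Let $d\ge3$ and $0<\epsilon<1$, and let $m\ge2$ be an integer with $2^\delta\le1/(dm)$. There are a set of $n=m^{d-2}$ points and a query, with distinct positive values, such that $|CloseDesc|=0$ and the search takes $n$ steps for every $k\le n$. This holds for the scores of [1], with or without the correction in Section IV-B.*

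*Proof.* List the grid $\{0,\frac1m,\dots,\frac{m-1}m\}^{d-2}$ as $g_1,\dots,g_n$. Put

$$t=\frac{\epsilon}{4dm},\qquad p_i=\Big(1,\ g_i,\ \frac{ti}{n}\Big),\qquad q=(0,\dots,0,1).$$

The values are distinct and lie in $(0,t]$, so $\theta\le t$ throughout the search. Also $1\le\|p_i\|^2<d$.

Let $\alpha$ be the angle between two distinct points $p_i,p_j$. It is acute, since their inner-product is positive. By Lagrange's identity, $\|p_i\|^2\|p_j\|^2\sin^2\alpha$ is the sum of the squared $2\times2$ minors of the pair. The minor on the first coordinate and a coordinate where $g_i$ and $g_j$ differ has absolute value at least $1/m$. Hence

$$\sin\alpha>\frac1{dm}.$$

The two directions are at distance $2\sin(\alpha/2)\ge\sin\alpha>2^\delta$. So there are no close descendants, and all $n$ points are nodes.

Every data direction $u$ has $0<\langle q,u\rangle\le t<1/2$. Thus $\beta=angle(q,u)$ lies in $(\pi/3,\pi/2)$. In particular $u$ is farther than $1$ from $q$, and the sibling score is never used.

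Now consider a node that has children. Each of its scores equals $L$ or $L\cos(\beta-\alpha)$, where $L\ge1$, $\beta$ is as above, and $\alpha$ is the angle between two distinct data points. Since

$$\cos(\beta-\alpha)\ge\sin\beta\sin\alpha\ge\frac1{2dm},$$

we get $\epsilon\cdot score\ge2t>\theta$. Such a node passes every pruning test. By induction on depth, all nodes with children are expanded, so all $n$ nodes are considered. □

For $\delta=-\infty$, the number $m$ is arbitrary and (1) fails. For finite $\delta$ with $2^{-\delta}\ge2d$, we may take $m=\lfloor2^{-\delta}/d\rfloor$. For fixed $d\ge3$, $k$ and $\epsilon$, the constant in Theorem 2 must therefore grow at least as $\Omega(2^{-\delta(d-2)})$ when $\delta\to-\infty$.

This also locates the gap in the depth bound of [1, Lemma 12]. Its proof starts from a pruned node and argues that the answer is accurate if that node has small scale. It does not show that nodes of small scale are pruned, and in this example no node with children is.

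### B. An index without a minimum scale

In the example, Euclidean distances are large compared with the values. The remedy is to measure distance in a norm defined by the data. For nonempty $R\subseteq P$ and $z$ in the span of $R$, let

$$\|z\|_R=\min\Big\{\sum_{p\in R}|\lambda_p|\ :\ z=\sum_{p\in R}\lambda_p\,p\Big\}.$$

This is the norm whose unit ball is the convex hull of $R\cup-R$. An *$\eta$-layer* of $R$ is a maximal subset whose pairwise distances in this norm exceed $\eta$.

**Lemma 4** (Layer bound). *For $0<\eta<1$, an $\eta$-layer of $R$ has at most $(1+2/\eta)^d$ points. If all values are nonnegative, it contains a point of value at least $(1-\eta)h$, where $h$ is the largest value in $R$.*

*Proof.* The set $R$ lies in the unit ball of $\|\cdot\|_R$, so Lemma 1 gives the size. Let $x\in R$ have value $h$. By maximality, the layer contains a point $y$ with $x-y=\sum_p\lambda_pp$ and $\sum_p|\lambda_p|\le\eta$. All values in $R$ lie in $[0,h]$, so $\langle q,x-y\rangle\le\eta h$. □

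**Construction.** For each $j=1,\dots,\lceil\log_2n\rceil$, partition $P$ by repeatedly removing a $2^{-j}$-layer of the remaining set, in the norm of that remaining set. Store the layers in order.

The index depends only on $P$ and uses $O(n\log n)$ pointers. Choosing layers greedily takes $O(n^2\log n)$ norm evaluations, each a linear program. This is much more than the construction in [1] requires.

**Query.** Let $j=\lceil\log_2\frac1{1-\epsilon}\rceil$. Let $S$ be the union of the first $k$ layers of the $j$-th partition. If that partition is not stored or has fewer than $k$ layers, let $S=P$. Return the $k$ best points of $S$.

**Theorem 4.** *For every $k\le n$, every $0<\epsilon<1$ and every query with nonnegative values, this index returns an $\epsilon$-approximate answer after at most $kB^d$ inner-products. The time is $O(dkB^d)$, with an absolute constant.*

*Proof.* If the partition is not stored, then $n<1/(1-\epsilon)\le B^d$ and the answer is exact. Otherwise put $\eta=2^{-j}$, so that $(1-\epsilon)/2<\eta\le1-\epsilon$. The layers are nonempty and disjoint, so $|S|\ge k$.

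A point $x\notin S$ was still present when each of the first $k$ layers was removed. By Lemma 4, each of these layers contains a point of value at least $\epsilon\langle q,x\rangle$. Thus the $k$-th largest value in $S$ is at least $\epsilon\langle q,x\rangle$, and Lemma 2 applies.

Finally, $\epsilon(5-\epsilon)\le4$ gives

$$|S|\le k\Big(1+\frac2\eta\Big)^d\le k\Big(\frac{5-\epsilon}{1-\epsilon}\Big)^d\le kB^d.$$

Linear-time selection finds the $k$ best points of $S$. □

Some dependence on $k$ is necessary in Theorem 4, since the answer has $k$ points.

## VI. Conclusion

For fixed $d$, $k$ and finite $\delta$, the query time bound of the LRUS-CoverTree follows from counting its nodes by volume. For $d\ge3$, the dependence on $\delta$ cannot be removed for that search algorithm. For nonnegative values, a bound free of $n$ and $\delta$ is obtained by the same count in the norm spanned by the data, at the price of a different index, a factor $k$ and heavier preprocessing.
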